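# The Walukiewicz Formulas Are Asymptotically Optimal for Fixpoint Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parity game with $n$ nodes and $d$ priorities can be solved with $O(n^d)$ operations on sets of nodes by evaluating the Walukiewicz formula through fixpoint iteration. Many other formulas of the modal $\mu$-calculus define the same winning region, and some converge much faster on games that are hard for this one. We ask whether a better formula can lower the exponent, and we show that none can. Fix $d\ge2$ and any formula that defines the winning region in all games with priorities $0,\dots,d-1$. Then plain fixpoint iteration, which starts every inner iteration afresh, needs $\Omega(n^d)$ operations in the worst case, with a constant depending on the formula. The formula may have any size and alternation depth, and it may use simultaneous fixpoints, local definitions and global modalities. This is a quantitative strengthening of the strictness of the alternation hierarchy. We also determine the best exponent for every $\omega$-regular winning condition whose longest alternating chain has length at least two. It equals that length, for instance 2 for Büchi games and 3 for GR(1) games.

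## 1 Introduction

Parity games are the common back end of many procedures in verification and synthesis, largely because of their relation to the modal $\mu$-calculus. For every $d$, a single formula defines the winning region of player Even in all games with $d$ priorities [22]. Bruse, Falk and Lange [7] studied the solver that evaluates this Walukiewicz formula by fixpoint iteration. It performs $O(n^d)$ iterations on a game with $n$ nodes.

Such a solver has two ingredients, a formula and an evaluation procedure, and either could be responsible for the exponent $d$. The second has been examined closely. Reusing results of inner iterations brings the exponent down to about $d/2$ [6, 20], and universal trees give quasi-polynomial evaluation [3]. Other refinements freeze nodes [11] or summarise acyclic parts of a game [13]. Recent preprints give polynomially many queries for black-box evaluation [15] and polynomial time for explicitly given games; see [9] and the references there.

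This paper is about the first ingredient. In [7] the Walukiewicz formula is rewritten into an equivalent one in order to save work. How much can rewriting achieve? The question matters to anyone who can choose the formula but not the model checker, and the possibilities are considerable. A formula can precompute easy parts of the winning regions, use attractors in place of single moves, or keep auxiliary sets that switch off inner iterations on nodes that have been decided. We show that, for a fixed $d\ge2$ and a formula that does not depend on $n$, all this gains at most a constant factor in the worst-case number of set operations.

The closest earlier result is the strictness of the alternation hierarchy, due to Bradfield [5], Lenzi [17] and Arnold [1]. It shows that every formula for the winning region contains $d$ alternating fixpoints. It does not say that their iterations are long, let alone that all of them are long at the same time on one small game. Lower bounds based on universal trees [10, 3] concern other models of computation and give no exponent that grows with $d$ when $d$ is fixed. The same holds for the bound $\Omega(n^2/\log n)$ for black-box evaluation [19]. We know of no earlier superlinear bound that holds for all formulas.

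Section 2 fixes the logic and the cost measure. Section 3 states the lower bound and reduces it to a dichotomy: a formula is either slow on games that one player wins everywhere, or harmless gadgets can be inserted that make it fail to detect a loss of that player. Section 4 proves the dichotomy by induction on the formula, using finite graphs only. Section 5 treats other winning conditions and global modalities, and it explains which optimisations lie outside the result.

## 2 Preliminaries

### 2.1 Parity Games

A *parity game* is a finite directed graph in which every node has a successor, an owner (Even or Odd) and a priority in $\mathbb N$. Owner and priority form the *label* of the node. In a play, the owner of the current node chooses the next one. Even wins if the greatest priority seen infinitely often is even, and Odd wins otherwise.

**Proposition 1** ([23]). *From every node of a parity game exactly one player has a winning strategy.*

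The opponent of $P$ is $\bar P$. A *sink* for Even, resp. Odd, is a node of priority $0$, resp. $1$, whose only edge is a loop. The game $D_P$ consists of a node $v$ of Even with priority $0$, followed by a sink for $P$.

For $k\ge1$ let $P_k$ be Even if $k$ is even and Odd otherwise. Let $\mathbf G_k$ be the class of games with priorities at most $\max(k-1,1)$. Let $\mathbf W_k$ consist of the games in $\mathbf G_k$ that $P_k$ wins from *every* node. For $k\ge2$, the greatest priority allowed in $\mathbf G_k$ favours the opponent of $P_k$.

### 2.2 The Modal $\mu$-Calculus

A generous syntax makes a lower bound stronger, so we use
$$\varphi ::= p\mid X\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\Diamond\varphi\mid\Box\varphi\mid\mathsf{let}\ X=\varphi\ \mathsf{in}\ \varphi\mid\sigma_i(X_1,\dots,X_r).(\varphi,\dots,\varphi).$$
Here $p$ is any property of labels and $\sigma\in\{\mu,\nu\}$. The last construct denotes the $i$-th component of a simultaneous least or greatest fixpoint. We abbreviate it to $\sigma X.\psi$, where $X$ and $\psi$ are $r$-tuples, and compare tuples of sets componentwise. The semantics over a labelled graph $M$ and an assignment $\rho$ is the usual one [2]. Bound variables have distinct names, and a subformula is always an occurrence.

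*Fixpoint iteration* evaluates a formula recursively.

- Boolean and modal operators evaluate their arguments and perform one set operation.
- For $\mathsf{let}\ X=\chi\ \mathsf{in}\ \psi$, the value of $\chi$ is computed once and assigned to $X$. Then $\psi$ is evaluated.
- For $\mu X.\psi$, all components of $X^0$ are empty. *Round* $t$ evaluates $\psi$ under $X^t$ and obtains $X^{t+1}$. The iteration ends after the first round with $X^{t+1}=X^t$. Greatest fixpoints start from the set of all nodes.

Every recursive call counts as one *step*. Subformulas without modalities take a bounded number of steps, so counting only modal operations would not change our asymptotic bounds. An iteration on $n$ nodes has at most $rn+1$ rounds, which gives the familiar estimate.

**Proposition 2.** *A fixed formula in which fixpoint operators are nested at most $j$ deep is evaluated in $O(n^j)$ steps.*

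The *dual* $\bar\varphi$ arises by complementing the propositions and exchanging $\vee$ with $\wedge$, $\Diamond$ with $\Box$, and $\mu$ with $\nu$. Under the complemented assignment it defines the complement of $\varphi$ and takes the same number of steps.

## 3 The Cost of Defining Winning Regions

### 3.1 Rewriting the Walukiewicz Formulas

In the form used in [7], the Walukiewicz formula is $\Phi_d=\sigma X_{d-1}\dots\mu X_1.\nu X_0.\Psi$, where variables with even index are bound by $\nu$, the others by $\mu$, and
$$\Psi=\Big(\mathsf{Even}\wedge\bigvee_{i<d}\Diamond(\mathsf{prio}_i\wedge X_i)\Big)\vee\Big(\mathsf{Odd}\wedge\bigwedge_{i<d}\Box(\overline{\mathsf{prio}_i}\vee X_i)\Big).$$
Hard games for this particular formula are easy to find, but they may say nothing about other formulas.

**Example 3.** For each $i<d$ take a path of $m$ nodes of priority $i$ that ends in a sink for the player whom $i$ does not favour. On the disjoint union of these paths every iteration for $X_i$ has at least $m$ rounds. Hence $\Phi_d$ takes at least $m^d$ steps.

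Now let $A_j=\mu Y.\big((\nu Z.\,\mathsf{prio}_j\wedge\Box Z)\vee\Box Y\big)$ for $j=0,1$. In any game, $A_0$ and $A_1$ define subsets of the winning regions of Even and Odd. So
$$\mathsf{let}\ Y_0=A_0\ \mathsf{in}\ \mathsf{let}\ Y_1=\bar A_1\ \mathsf{in}\ \sigma X_{d-1}\dots\nu X_0.\big(Y_0\vee(Y_1\wedge\Psi)\big)$$
is equivalent to $\Phi_d$. On the paths it takes $O(m)$ steps.

Our main result says that no repair of this kind works for all games.

**Theorem 4.** *Let $d\ge2$, and let $\varphi$ be a closed formula that defines the winning region of Even in all parity games with priorities in $\{0,\dots,d-1\}$. There is a constant $C$ such that for every $n\ge1$ fixpoint iteration takes at least $n^d$ steps for $\varphi$ on some such game with at most $Cn$ nodes. The game can be chosen so that one player wins all nodes and no strongly connected component has more than $C$ nodes.*

By Proposition 2, $\Phi_d$ attains this bound up to a constant factor.

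### 3.2 Cutting Edges

We need to examine a part of a graph in isolation. A *marked graph* for $\varphi$ is a finite labelled graph, possibly with dead ends, whose nodes carry *marks*. A mark is a free variable or a modal subformula of $\varphi$. Marks enter the semantics as follows.

- A free variable holds at the nodes that carry it.
- $\Diamond\chi$ holds at $u$ if $u$ carries this mark *or* some successor satisfies $\chi$.
- $\Box\chi$ holds at $u$ if $u$ carries this mark *and* all successors satisfy $\chi$.

An ordinary graph with an assignment is a marked graph with all $\Box$-marks and no $\Diamond$-marks. Passing to the dual formula corresponds to complementing all marks.

The *type* of a node is the set of subformulas that hold there when every bound variable has the value defined by its binder. Types grow when marks are added, and the type of a node depends only on the part reachable from it.

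Suppose that $\varphi=\sigma X.\psi$ and that $Z$ is any value for $X$. The *types under $Z$* are the types for $\psi$ when $X$ is marked according to $Z$. We identify the types for $\varphi$ with the types under the fixpoint. Nothing is lost, since the truth of $\varphi$ is that of a component of $\psi$.

To *cut* an edge from $u$ to a node of type $\beta$ means to delete the edge, to give $u$ the marks $\Diamond\chi$ with $\chi\in\beta$, and to take from $u$ the marks $\Box\chi$ with $\chi\notin\beta$. A larger $\beta$ leaves more marks. The following is a form of the usual compositionality of fixpoints.

**Lemma 5.** *Cutting any set of edges changes no type.*

*Proof.* We use induction on the formula. Only fixpoints need an argument, and by duality it suffices to consider $\mu X.\psi$. Let $Z$ be its value in the original graph, and let $B$ be the graph after cutting. By the hypothesis for $\psi$, the value $Z$ is a fixpoint in $B$, and the types under $Z$ are unchanged.

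Cutting under an approximant $X^t\subseteq Z$ leaves at most the marks of $B$. By the hypothesis again, $X^{t+1}$ is contained in the value of $\psi$ in $B$ under $X^t$. Hence every $X^t$ is contained in the least fixpoint in $B$, which therefore equals $Z$. ∎

We use this lemma and monotonicity freely from now on.

### 3.3 Slow Schemes and Blind Schemes

The induction has to cope with information that enclosing parts of the formula have already computed. We therefore let each node of a game stand for a whole marked graph.

A *scheme* $\theta$ of level $k$ assigns to every label of $\mathbf G_k$ a marked graph, its *gadget*, with a designated entry and exit. The labels inside gadgets are arbitrary. The marked graph $\theta(G)$ contains a copy of the appropriate gadget for each node of $G$. For each edge $(u,v)$ of $G$ it has an edge from the exit for $u$ to the entry for $v$. By the type of $v$ in $\theta(G)$ we mean the type of the entry for $v$. A *position* is a label together with a node of its gadget, so every node of $\theta(G)$ has a position.

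Suppose that the graph of $\theta(G)$ is a subgraph of a labelled graph $M$. The other edges of $M$ that start in $\theta(G)$ are its *outer edges*. We say that $\theta(G)$ *occurs* in $(M,\rho)$ if two conditions hold:

- nodes with the same position have outer edges to the same set of nodes;
- cutting the outer edges in $(M,\rho)$ leaves exactly the marks of $\theta(G)$ on it.

**Definition 6.** Let $\theta$ be a scheme of level $k$ for $\varphi$.

1. It is *slow* if there are games $G_1,G_2,\ldots\in\mathbf W_k$ such that evaluating $\varphi$ on $(M,\rho)$ takes at least $n^k$ steps whenever $\theta(G_n)$ occurs in $(M,\rho)$. Here $G_n$ must have $O(n)$ nodes and strongly connected components of size $O(1)$.
2. It is *homogeneous* if, across all graphs $\theta(G)$ with $G\in\mathbf W_k$, the type of a node depends only on its position. The resulting map from positions to types is its *pattern*.
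3. It is *blind* if it is homogeneous and, for all $H\in\mathbf G_k$, the type of every node of $\theta(H)$ contains the type given by the pattern.

Thus a blind scheme makes the formula accept on all games whatever it accepts on games won by $P_k$. Slowness is invariant under dualising the formula and the marks.

A *context* is a finite graph with labels from $\mathbf G_k$, an entry without predecessors, and a non-empty set of exits. Every node other than an exit has a successor. To *insert* a context in front of a node $v$, we add a copy of it, redirect all edges into $v$ to the entry, and add edges from the exits to $v$. A play *leaves* the context by taking one of the latter edges.

**Definition 7.** A context is *admissible* at level $k$ if

1. inserting it in front of a node $v$ of a game in $\mathbf G_k$ changes the winner of no old node, and its entry is won by the winner of $v$;
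2. $P_k$ wins from all its nodes if leaving it counts as a win for $P_k$.

Let $G[c]$ result from inserting $c$ in front of every node of $G$. If $c$ is admissible and $G\in\mathbf W_k$, then $G[c]\in\mathbf W_k$. Write $cc'$ for $c$ followed by $c'$. If $c$ and $c'$ are admissible, then so are $cc'$ and $c'[c]$, because inserting them amounts to a sequence of insertions of $c$ and $c'$.

For admissible $c$, the *refinement* $\theta c$ is the scheme with $(\theta c)(G)=\theta(G[c])$. A refinement of a refinement is again a refinement. If $\theta c$ is slow, then so is $\theta$. If $\theta$ is homogeneous or blind, then so is $\theta c$, with the inherited pattern.

**Theorem 8.** *For every $k\ge1$ and every formula, every scheme of level $k$ is slow or has a blind refinement.*

*Proof of Theorem 4 from Theorem 8.* Let $P=P_d$. After dualising if necessary, $\varphi$ defines the winning region of $P$. Let $\theta$ be the scheme of level $d$ with $\theta(G)=G$.

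Suppose that $\theta c$ is blind. The entry in front of $v$ satisfies $\varphi$ in $D_P[c]$. By blindness it also does so in $D_{\bar P}[c]$, where it is won by $\bar P$. This is a contradiction. So $\theta$ is slow, and we take $M=G_n$. ∎

## 4 Proving the Dichotomy

We prove Theorem 8 by induction on the size of the formula, for all levels and schemes at once. Tuples of formulas are included in the induction and treated like conjunctions. Throughout, $P=P_k$.

The hypothesis can be applied to several schemes at once. Suppose that $\theta_1,\dots,\theta_j$ are schemes of the same level for smaller formulas and that none is slow. Then *one* admissible $c$ makes all $\theta_ic$ blind. Indeed, we can refine for one scheme after the other, since refinement preserves both blindness and not being slow.

### 4.1 Hiding Nodes behind Hubs

A *library* for $\theta$ is a game $T\in\mathbf W_k$ with the following property: whenever $G\in\mathbf W_k$, the type of any node of $G$ in $\theta(G)$ is the type of some node of $T$ in $\theta(T)$. There are finitely many types, and $\mathbf W_k$ is closed under disjoint unions. So a library exists, even a common one for finitely many schemes.

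A *hub* is a node of $\bar P$ with priority $0$ that has edges to all nodes of a private copy of $T$, and possibly further edges. Let $h$ be the context consisting of a hub and its library, with the hub as entry and only exit. It is admissible, because $\bar P$ loses by entering the library and is never forced to do so.

**Lemma 9.** *In the graphs $\theta(G)$ with $G\in\mathbf W_k$, the gadgets of all hubs have the same types. The scheme $\theta h$ is homogeneous.*

*Proof.* The successors of a hub have exactly the types that occur in the library. Cutting the edges to them therefore always turns the gadget of the hub into the same marked graph. In $G[h]$ all successors of old nodes are hubs, and no edge leaves a library. This determines the remaining types. ∎

This suffices for every operator except $\mu$.

**Lemma 10.** *The induction step holds if $\varphi$ is not a least fixpoint.*

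*Proof.* Assume that $\theta$ is not slow. By Lemma 9 we may assume that it is homogeneous. If $\varphi$ is a proposition or a variable, then $\theta$ is blind.

*Boolean operators, tuples and modalities.* The immediate subformulas are evaluated under the same assignment as $\varphi$, so $\theta$ is not slow for any of them. After refining, it is blind for all of them. This settles Boolean operators and tuples.

For a modality, consider a node $w$ of some $H\in\mathbf G_k$. There is a game in $\mathbf W_k$ with a node that has the label of $w$ and whose successors have the same labels as those of $w$: let these successors lead to a sink for $P$. Corresponding nodes of the two gadgets have the same marks and successors in the same positions. So if $\varphi$ holds according to the pattern, it holds in $\theta(H)$.

*The case $\varphi=\mathsf{let}\ X=\chi\ \mathsf{in}\ \psi$.* As before we may assume that $\theta$ is blind for $\chi$. Let $\eta$ be $\theta$ with $X$ marked according to the pattern. An occurrence of $\theta(G)$ with $G\in\mathbf W_k$ yields an occurrence of $\eta(G)$ when $\psi$ is evaluated. Hence $\eta$ is not slow for $\psi$, and some $\eta c$ is blind. In every $(\theta c)(H)$ the value of $\chi$ contains the marks for $X$ in $(\eta c)(H)$. So $\theta c$ is blind.

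*The case $\varphi=\nu X.\psi$.* Define $\eta$ in the same way. The last round evaluates $\psi$ under the fixpoint, so again $\eta$ is not slow and some $\eta c$ is blind. This means that the value of $X$ given by the pattern is a post-fixpoint in every $(\theta c)(H)$. It is therefore contained in the greatest fixpoint, and $\theta c$ is blind. ∎

### 4.2 Stalled Iterations

For the rest of Section 4 let $\varphi=\mu X.\psi$, with $r$ components. We shall build a game on which one of two things happens. Either the iteration stalls for many rounds, each of which can be made expensive, or all its rounds are homogeneous on a part of the game. This subsection prepares the first case.

A *variant* of $\theta$ is a scheme that differs from it only in its marks. There are finitely many variants. Fix a common library $T$ for all of them, with hub context $h$. Given a variant $\vartheta$, call a subformula *covered* if it belongs to the type of a node of $T$ in $\vartheta(T)$. A *covered mark* is a mark $\Diamond\chi$, with $\chi$ covered, at the exit of the gadget of a hub.

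**Lemma 11.** *Let the library of a hub be marked as in $\vartheta(T)$. Then adding covered marks to the hub changes no type. The same holds for types under any value that agrees with the least fixpoint on this library.*

*Proof.* The library has the types of $\vartheta(T)$ before and after the change. Cutting the edges into it gives the same marked graph in both cases. ∎

For a context $c$ and a set $\beta$ of subformulas, let $\vartheta(c,\beta)$ be $\vartheta(c)$ with an edge to a node of type $\beta$ cut at each exit of $c$. Let $f_c(\beta)$ be the type of the entry in this graph. The maps $f_c$ depend on $\vartheta$, are monotone, and satisfy $f_{cc'}=f_c\circ f_{c'}$. We also regard a label $\ell$ as a context with a single node.

Choose an admissible $e_0$ that minimises the sum, over all variants, of the size of the image of $f_{e_0}$. Put $e=e_0h$. The image of $f_e$ is contained in that of $f_{e_0}$, so $e$ also attains the minimum. Choosing a map with a smallest image is a standard device in the theory of finite semigroups and algebras; compare the minimal sets of [14].

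**Lemma 12.** *For every variant and every admissible $c$ there is an admissible $c'$ such that $f_{c'c}$ is the identity on the image of $f_e$.*

*Proof.* For every variant the image of $f_{ece}$ is contained in that of $f_e$. By minimality they are equal. So $f_{ec}$ permutes this finite set, and its $j$-th power is the identity there for some $j\ge1$. Take $c'=(ec)^{j-1}e$. ∎

We call a copy of $e$ a *pad*, and its exit *its hub*. Edges out of a pad always start at its hub. By Lemma 9, all pads in graphs $\vartheta(G)$ with $G\in\mathbf W_k$ have the same types. In particular $\vartheta e$ is homogeneous. Let $\tau_\vartheta$ be the common type of the entries of these pads.

A game is *padded* if it consists of pads and further *plain* nodes, subject to two conditions. Every edge that is not part of a pad leads from a plain node to the entry of a pad, or from the hub of a pad to a plain node. The hub of every pad has a plain successor. For instance, $G[e]$ is padded.

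Given $\vartheta$ and a set $\delta$ of subformulas, put $\beta=f_e(\delta)$. Let $Z_\delta$ be the value for $X$ that is the least fixpoint of $\vartheta(e,\delta)$ on each pad, and the least fixpoint of $\vartheta(\ell,\beta)$ on each plain node with label $\ell$.

**Definition 13.** The pair $(\vartheta,\delta)$ is a *stall* if

- **(S1)** $\tau_\vartheta\not\subseteq\beta$;
- **(S2)** $\bigcap_\ell f_\ell(\beta)\subseteq\delta$, where $\ell$ ranges over the labels of $\mathbf G_k$;
- **(S3)** for some padded $Q\in\mathbf W_k$, the intersection of the types under $Z_\delta$ of the plain nodes in $\vartheta(Q)$ is contained in $\delta$.

Call a context *winning* if it satisfies condition 2 of Definition 7 and $P$ wins from its entry even if leaving it counts as a loss. The next lemma says that a stalled iteration must still notice such a context.

**Lemma 14.** *If $(\vartheta,\delta)$ is a stall and $K$ is a winning context, then $f_K(\beta)\not\subseteq\beta$.*

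*Proof.* Suppose that $f_K(\beta)\subseteq\beta$. Build a game $R$ from the game $Q$ in (S3), a further pad $z$, the context $K$, and a new node $x_\ell$ with label $\ell$ for every label $\ell$. Add edges

- from the hub of $z$ to all plain nodes of $Q$,
- from the hub of every pad of $Q$ to all $x_\ell$,
- from every $x_\ell$ to the entry of $K$,
- from the exits of $K$ to the entry of $z$.

Player $P$ wins the entry of $K$. Hence $P$ wins all $x_\ell$, then all of $Q$, then all of $z$, and finally all of $K$. So $R\in\mathbf W_k$, and the entry of $z$ has type $\tau_\vartheta$ in $\vartheta(R)$.

Let $Z$ be the least fixpoint of $\vartheta(K,\beta)$ on $K$, and let it be $Z_\delta$ elsewhere, with the $x_\ell$ counted as plain. We show by induction that all approximants in $\vartheta(R)$ satisfy $X^t\subseteq Z$. Assume this for $t$ and consider the types under $X^t$. Since $R\in\mathbf W_k$, the types of its nodes consist of covered subformulas. We use two observations.

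(a) Suppose that the types of the outside successors of a pad have an intersection contained in $\delta$. Cutting the edges to them leaves at most the marks of $\vartheta(e,\delta)$, apart from covered marks. By $X^t\subseteq Z$ and Lemma 11, the types in the pad are contained in those of $\vartheta(e,\delta)$. So $X^{t+1}\subseteq Z$ on the pad, and the type of its entry is contained in $\beta$.

(b) Let $c$ be $K$ or a plain node, and suppose that the types of all its outside successors are contained in $\beta$. By monotonicity $X^{t+1}\subseteq Z$ on $c$, and the type of its entry is contained in $f_c(\beta)$.

Cutting the edges from $Q$ to the $x_\ell$ only removes marks and adds covered ones. By Lemma 11 and (S3), the types of the plain nodes of $Q$ therefore have an intersection contained in $\delta$. Hence (a) applies to $z$. Then (b) applies to $K$ and, since $f_K(\beta)\subseteq\beta$, to all $x_\ell$. By (S2), observation (a) now applies to every pad of $Q$. Finally (b) applies to the plain nodes of $Q$.

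Thus $X^{t+1}\subseteq Z$ everywhere. We have also seen that the type of the entry of $z$ is contained in $\beta$ under every $X^t$. So $\tau_\vartheta\subseteq\beta$, contrary to (S1). ∎

Now let $k\ge2$ and fix a stall. We are going to descend to level $k-1$, where the players exchange their roles.

Let $y$ be a node of $P$ with priority $k-1$. For $G\in\mathbf G_{k-1}$, let $G^y$ arise by inserting a new node of $P$ with priority $0$ in front of every node, and giving each new node an additional edge to $y$. Let $\vartheta'$ be the scheme of level $k-1$ for which $\vartheta'(G)$ is $\vartheta(G^y)$, without $y$, and with the edges to $y$ cut as if $y$ had type $f_y(\beta)$.

Lemma 9 at level $k-1$ gives a context $h'$ such that $\vartheta'h'$ is homogeneous for $\varphi$. Marking $X$ according to its pattern yields a scheme $\eta$ for $\psi$. We call it the *inner scheme* of the stall.

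**Lemma 15.** *The inner scheme of a stall is slow for $\psi$ at level $k-1$.*

*Proof.* Suppose not, and apply the induction hypothesis to the dual $\bar\psi$. It gives a context $c$, admissible at level $k-1$, such that for all $H\in\mathbf G_{k-1}$ the types in $(\eta c)(H)$ are *contained in* those given by the pattern. The value of $X$ given by the pattern is then a pre-fixpoint. So the types for $\varphi$ in $(\vartheta'h'c)(H)$ are contained in those given by the pattern as well. Equality holds for $H=D_{\bar P}$, which belongs to $\mathbf W_{k-1}$.

Let $F^+=(D_P[c][h'])^y$ and $F^-=(D_{\bar P}[c][h'])^y$. In each of them, let the *root* be the entry of all that has been inserted in front of $v$. Define the context $K^\pm$ to consist of $F^\pm$, the node $y$, and a new entry. The entry belongs to $P$, has priority $0$, and has an edge to the root. The exits are the entry and $y$. Comparing the types of the two roots gives
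$$f_{K^+}(\beta)\subseteq f_{K^-}(\beta).$$

From every node of $K^\pm$, player $P$ can force the play to leave. We claim that $K^-$ is admissible at level $k$, so insert it into a game of $\mathbf G_k$. A winning strategy of $P$ remains winning if $P$ always leaves $K^-$ directly at its entry. A winning strategy of $\bar P$ is extended inside $F^-$ by a winning strategy for $D_{\bar P}[c][h']$. A play that follows the extended strategy is of one of three kinds.

- It eventually stays in $F^-$. Then $\bar P$ wins it.
- It passes $y$ infinitely often. Then $\bar P$ wins it, because $k-1$ is the greatest priority and favours $\bar P$.
- From some point on it never enters $F^-$. Then it differs from a winning play of the old game only by finitely many nodes and by nodes of priority $0$.

This proves the claim.

Since $\beta$ lies in the image of $f_e$, Lemma 12 yields an admissible $c'$ with $f_{c'K^-}(\beta)=\beta$. Hence $f_{c'K^+}(\beta)\subseteq\beta$. But $P$ wins from the entry of $K^+$ by moving to the root and playing a winning strategy for $D_P[c][h']$. As $c'$ is admissible, $c'K^+$ is a winning context. This contradicts Lemma 14. ∎

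### 4.3 Building the Hard Games

A *configuration* is a scheme for $\psi$ that has the graphs of $\theta e$ and marks the pad in the same way for all labels. Its marks include a value for $X$. There are finitely many configurations.

Choose a game $T'\in\mathbf W_k$ that contains every label and has the following property for every configuration $\eta$: each type of a plain node in some $\eta(G)$ with $G\in\mathbf W_k$ is the type of a plain node in $\eta(T')$. As for libraries, a finite disjoint union will do.

Let $N=Cn$, where the constant $C$ is chosen below. The game $G_n$ has four parts.

1. The *stack* consists of copies $L_1,\dots,L_N$ of $T'[e]$. The hub of every pad in $L_i$ gets edges to all plain nodes of $L_1,\dots,L_{i-1}$.
2. The *top* is $U[e]$. Here $U$ is the disjoint union, over all configurations that are slow for $\psi$, of the $n$-th game witnessing slowness. The hubs of its pads get edges to all plain nodes of the stack.
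3. There is a further pad $z$, whose hub has edges to all plain nodes of the stack.
4. If $k\ge2$, the node $y$ is added with an edge to the entry of $z$. For every stall we add the *front* $(G'_n[h'])^y$, where $G'_n$ is the $n$-th game provided by Lemma 15.

Player $P$ wins all of the stack, by induction on the layers. Hence $P$ wins the top, $z$ and $y$, and from every node of a front $P$ can force the play to $y$. So $G_n\in\mathbf W_k$. The game has $O(n)$ nodes. The edges between its parts and layers create no cycles, so its strongly connected components have size $O(1)$.

The following lemma completes the proof of Theorem 8.

**Lemma 16.** *Let $C$ be large enough, depending only on $\varphi$ and $\theta$, and suppose that $\theta$ has no blind refinement. Then evaluating $\varphi$ takes at least $n^k$ steps on every $(M,\rho)$ in which $\theta(G_n)$ occurs.*

*Proof.* Let $X^0\subseteq X^1\subseteq\cdots$ be the approximants in $M$, continued constantly after the last round. By the types in round $t$ we mean the types under $X^t$. Cutting the outer edges in round $t$ gives a variant $\vartheta_t$, because outer edges depend only on positions. The marks of $\vartheta_t$ grow with $t$ and are eventually those of $\theta$.

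More generally, let $B$ be any part of $\theta(G_n)$. Cut the outer edges and all edges leaving $B$ in round $t$, and let $Z^t_B$ be the least fixpoint of the resulting marked graph. Since its marks grow with $t$, we have on $B$
$$X^t\ \subseteq\ Z_B^t\ \subseteq\ X^{t+r|B|}.\tag{1}$$
So if these marks stay constant for a while, then $B$ *settles* on their least fixpoint within $r|B|$ rounds. Taking $B=\theta(G_n)$ shows two more facts about round $t$. The types of the nodes of $G_n$ consist of subformulas covered for $\vartheta_t$, and the types of the entries of pads are contained in $\tau_{\vartheta_t}$.

For $1\le i\le N+1$ let $S_i(t)$ be the pair formed by the union and the intersection of the types in round $t$ of the plain nodes in $L_1,\dots,L_{i-1}$. This pair determines the effect of cutting the edges from a hub to these nodes.

The *state* in round $t$ consists of $\vartheta_t$ and the restriction of $X^t$ to the stack. It determines all types in the stack in that round. Let $s$ be the number of different states, and let $a$ be the number of subformulas of $\varphi$.

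**Case 1: $s\ge N/(2a)$.** The pair $(\vartheta_t,S_{N+1}(t))$ grows with $t$, so it takes at most $C_0$ values, for a constant $C_0$ independent of $C$ and $n$. It is therefore constant on an interval of rounds that contains at least $s/C_0$ different states. Within this interval each state determines the next, so a state that is repeated persists.

We thus find $t_0$ and $J\ge N/(2aC_0)-1$ such that the pair is constant in rounds $t_0,\dots,t_0+J$, while $X^{t+1}\ne X^t$ on the stack for $t_0\le t<t_0+J$. In particular these rounds are executed. If $k=1$, it suffices to choose $C$ so that $J\ge n$.

Let $k\ge2$. Let $\vartheta$ be the variant in these rounds, let $\delta$ be the intersection in $S_{N+1}$, and put $\beta=f_e(\delta)$. Let $C_1$ be $r$ times the size of the largest gadget of $\theta e$, and assume $J>3C_1$. We show that $(\vartheta,\delta)$ is a stall.

In the rounds considered, every pad of the stack has outside successors, and all their types contain $\delta$. By (1), from round $t_0+C_1$ on the approximant contains $Z_\delta$ on these pads, and the types of their entries contain $\beta$. Likewise, from round $t_0+2C_1$ on it contains $Z_\delta$ on the plain nodes, and the type of a plain node with label $\ell$ contains $f_\ell(\beta)$. The intersection of the types of the plain nodes is still $\delta$. This gives (S2), and it gives (S3) with the stack as $Q$.

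Suppose that (S1) fails. Then the entries of the pads of the stack have the constant type $\tau_\vartheta$ from round $t_0+C_1$ to round $t_0+J$. The plain nodes settle by round $t_0+2C_1$, and the pads then settle by round $t_0+3C_1$. This is impossible, since the approximant keeps changing on the stack. So $(\vartheta,\delta)$ is a stall.

Cutting the edges out of $z$ gives $\vartheta(e,\delta)$ with a constant set of additional covered marks. By (1) and Lemma 11, the entry of $z$ has type $\beta$ from round $t_0+C_1$ to round $t_0+J$. Hence $y$ has type $f_y(\beta)$ from round $t_0+2C_1$ on, within this interval.

The front of our stall is then marked as in $(\vartheta'h')(G'_n)$. It settles within another $C_2n$ rounds, where $C_2$ is independent of $C$. Choose $C$ so that $J>3C_1+C_2n+n$ for all $n\ge1$. Then at least $n$ rounds remain in which $\eta(G'_n)$ occurs in $(M,\rho[X\mapsto X^t])$, where $\eta$ is the inner scheme. By Lemma 15 each of them takes at least $n^{k-1}$ steps.

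**Case 2: $s<N/(2a)$.** For a fixed state, the unions in $S_1,\dots,S_{N+1}$ grow and the intersections shrink. So this sequence changes at most $2a$ times. As $2as<N$, there is an $i\le N$ with $S_i(t)=S_{i+1}(t)$ for *all* $t$.

If $i<N$, then $L_{i+1}$ receives the same marks as $L_i$ in every round. Both start from the empty value, so they have the same types in every round, and $S_{i+2}=S_{i+1}$. Repeating this argument gives $S_N(t)=S_{N+1}(t)$ for all $t$. Call this pair $S(t)$.

We claim that for every $t$ there is a homogeneous configuration $\eta_t$ with the following property. If the outer edges and the edges to lower layers are cut in round $t$, and $X$ is marked according to $X^t$, then $L_N$ becomes $\eta_t(T')$ and the top becomes $\eta_t(U)$.

A configuration with this property exists for $t=0$. Suppose that it exists for $t$. Since $S_N(t)=S_{N+1}(t)$, every type of a plain node in $\eta_t(T')$ lies between the intersection and the union in $S(t)$. By the choice of $T'$, the same holds in $\eta_t(G)$ for every $G\in\mathbf W_k$. Cutting the edge from a pad of $\eta_t(G)$ to its plain node therefore changes no mark. Hence all pads have the same types, and these determine the types in the gadgets of plain nodes.

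So $\eta_t$ is homogeneous. On $L_N$ and on the top, $X^{t+1}$ follows its pattern, which is the same on all pads. This gives $\eta_{t+1}$ and proves the claim.

If some $\eta_t$ is slow, then $U$ contains its $n$-th game. The round that evaluates $\psi$ under $X^t$ then takes at least $n^k$ steps, as required.

Otherwise the induction hypothesis gives an admissible $c$ such that all $\eta_tc$ are blind. We show that $(\theta e)c$ is then blind for $\varphi$, which contradicts the assumption of the lemma. It is homogeneous because $\theta e$ is. Let $H\in\mathbf G_k$, let $H'=H[c]$, and let $Z$ be the least fixpoint in $(\theta e)(H')$.

We prove by induction on $t$ that $Z$ contains the marks for $X$ in $\eta_t(H')$, and that the types in $(\theta e)(H')$ contain the pattern of $\eta_t$. The first assertion is trivial for $t=0$. Assume it for $t$. Then $(\theta e)(H')$, with $X$ marked according to $Z$, has all marks of $\eta_t(H')$ except possibly the $\Diamond$-marks that stem from $S(t)$. These are covered for $\theta$, because types in round $t$ are contained in the final types in $\theta(G_n)$. By Lemma 11 they can be added without effect. Blindness of $\eta_tc$ now gives the second assertion for $t$. As $Z$ is a fixpoint, the first assertion follows for $t+1$.

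For large $t$, the pattern of $\eta_t$ describes the final types in $L_N$. By Lemma 9 applied to $G_n$, this is the pattern of $\theta e$. So $(\theta e)c$ is blind. ∎

## 5 Extensions and Limits

### 5.1 Other Winning Conditions and Other Operators

Theorem 8 holds for all schemes, so it applies beyond parity games. Let $L\subseteq\Sigma^\omega$ be recognised by a deterministic parity automaton. In an *$L$-game* the nodes carry letters instead of priorities, and Even wins the plays that spell a word of $L$.

A *loop* of the automaton is the set of states on a non-empty reachable closed walk. It is accepting if its greatest priority is even. An *alternating chain* of length $d$ is a sequence of loops $Q_0\subset\dots\subset Q_{d-1}$ in which accepting and rejecting loops alternate. We use two known facts.

- The greatest length $d(L)$ of an alternating chain depends only on $L$ [21].
- The priorities can be reassigned, without changing the language, so that each strongly connected component of the reachable part uses at most $d(L)$ consecutive values [8, 18].

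**Theorem 17.** *Let $L$ be $\omega$-regular with $d=d(L)\ge2$. Every formula that defines the winning region of Even in all finite $L$-games takes $\Omega(n^d)$ steps in the worst case on games with at most $n$ nodes. Some such formula takes $O(n^d)$ steps.*

*Proof.* For the upper bound, write the Walukiewicz formula for the product of the game and the automaton, using tuples of variables indexed by states. Treat the strongly connected components of the automaton bottom-up and store their results with $\mathsf{let}$. Fixpoints are then nested at most $d$ deep, and Proposition 2 applies.

For the lower bound take an alternating chain of length $d$ and a state $q\in Q_0$. Let $u$ be a non-empty word leading to $q$. Let $u_i$ be a non-empty word that leads from $q$ to $q$ through exactly the states of $Q_i$. Let $\theta$ replace a node of priority $i$ by a path spelling $u_i$. The path has the same owner as the node if $Q_0$ is accepting, and the other owner otherwise.

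Attach a path spelling $u$ in front of the gadget of a node $w$ in $\theta(G)$. Either $\varphi$ or its dual holds at the start of this path exactly when $P_d$ wins $w$ in $G$. Which of the two does so depends only on $d$ and $Q_0$. For this formula no $\theta c$ is blind. Otherwise, by Lemma 5 and monotonicity, its truth at the start of the path would carry over from $D_{P_d}[c]$ to $D_{\bar P_d}[c]$. So $\theta$ is slow by Theorem 8. ∎

When the sets in the winning condition may be arbitrary sets of nodes, the best exponent is thus $2$ for Büchi games, $3$ for GR(1) games [4], and $2j+1$ for Rabin or Streett games with $j$ pairs.

Symbolic algorithms often test sets for emptiness. Positive tests of this kind are expressed by the *global modalities* "somewhere $\chi$" and "everywhere $\chi$". Each is evaluated by evaluating $\chi$ and performing one test.

**Theorem 18.** *The bound of $n^d$ steps on games with $O(n)$ nodes in Theorem 4 also holds for formulas with global modalities.*

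*Proof.* Regard them as the modalities of a second edge relation that is universal in $M$ and empty in every $\theta(G)$. All its edges are outer edges, with the same targets from every node. Lemma 5 and the proof of Theorem 8 apply unchanged.

Assume again that $\varphi$ defines the winning region of $P=P_d$. For each assignment $g$ of truth values to the global subformulas, let $\theta_g$ be the scheme that leaves games unchanged and marks every node according to $g$. Let $M_n$ be the disjoint union, over all $g$, of the following games. If $\theta_g$ is slow, take its $n$-th game. Otherwise take $D_P[c]$ and $D_{\bar P}[c]$ for a blind refinement $\theta_gc$.

On $M_n$ the global subformulas have some truth values $g$. Then $\theta_g(G)$ occurs in $M_n$ for each game $G$ in the union. If $\theta_g$ were not slow, $\varphi$ would be wrong on $D_P[c]$ or $D_{\bar P}[c]$ inside $M_n$. So $\theta_g$ is slow, and $M_n$ requires $n^d$ steps. ∎

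A formula of alternation depth $j$ can be rewritten, using simultaneous fixpoints and $\mathsf{let}$, so that fixpoints are nested only $j$ deep [12, 2]. Proposition 2 and Theorem 4 therefore imply the known fact that the winning region for $d\ge2$ priorities needs alternation depth $d$. This derivation uses neither arithmetic as in [5] nor Banach's theorem as in [1].

### 5.2 Optimisations Beyond Rewriting

Our bounds count set operations of the evaluation procedure in Section 2.2, for a fixed formula. They do not apply to formulas chosen as a function of $n$, such as those of Lehtinen [16]. Nor do they apply to the procedures of Browne et al. [6] and Seidl [20], which keep more than a bounded number of bits per node and reach the exponent $\lfloor d/2\rfloor+1$. Theorem 4 shows that for $d\ge3$ their gain cannot be obtained by rewriting the formula.

A lighter device is proposed in [7, Section 5.1] with the aim of halving the exponent: after an update of $X_i$, only $X_{i-1},X_{i-3},\dots$ are re-initialised. On its own this rule does not achieve that aim. On the paths of Example 3, a re-initialised $X_i$ needs $m$ updates to become stable, and each of them re-initialises $X_{i-1}$. So there are still at least $m^d$ updates.

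Two questions remain. The games $G_n$ have quadratically many edges, and we do not know whether Theorem 4 holds for games of bounded degree. We also do not know whether a better formula can lower the exponent of the procedure in [6].

## References

[1] A. Arnold (1999): *The μ-calculus alternation-depth hierarchy is strict on binary trees.* RAIRO Theor. Inform. Appl. 33.

[2] A. Arnold & D. Niwiński (2001): *Rudiments of μ-Calculus.* Elsevier.

[3] A. Arnold, D. Niwiński & P. Parys (2021): *A quasi-polynomial black-box algorithm for fixed point evaluation.* CSL.

[4] R. Bloem, B. Jobstmann, N. Piterman, A. Pnueli & Y. Sa'ar (2012): *Synthesis of Reactive(1) designs.* J. Comput. Syst. Sci. 78.

[5] J. C. Bradfield (1998): *Simplifying the modal mu-calculus alternation hierarchy.* STACS.

[6] A. Browne, E. M. Clarke, S. Jha, D. E. Long & W. Marrero (1997): *An improved algorithm for the evaluation of fixpoint expressions.* Theor. Comput. Sci. 178.

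[7] F. Bruse, M. Falk & M. Lange (2014): *The fixpoint-iteration algorithm for parity games.* GandALF, EPTCS 161. arXiv:1408.5961.

[8] O. Carton & R. Maceiras (1999): *Computing the Rabin index of a parity automaton.* RAIRO Theor. Inform. Appl. 33.

[9] C. Comin (2026): *Explicit strongly polynomial bounds for mean-payoff and parity games.* arXiv:2612.09645.

[10] W. Czerwiński, L. Daviaud, N. Fijalkow, M. Jurdziński, R. Lazić & P. Parys (2019): *Universal trees grow inside separating automata: quasi-polynomial lower bounds for parity games.* SODA.

[11] T. van Dijk & B. Rubbens (2019): *Simple fixpoint iteration to solve parity games.* GandALF. arXiv:1909.07659.

[12] E. A. Emerson & C.-L. Lei (1986): *Efficient model checking in fragments of the propositional mu-calculus.* LICS.

[13] D. Hausmann (2024): *Faster game solving by fixpoint acceleration.* arXiv:2404.13687.

[14] D. Hobby & R. McKenzie (1988): *The Structure of Finite Algebras.* AMS.

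[15] S. Jha & P. Chalasani (2026): *Polynomially many queries suffice for black-box nested fixpoint evaluation.* arXiv:2612.42286.

[16] K. Lehtinen (2018): *A modal μ perspective on solving parity games in quasi-polynomial time.* LICS.

[17] G. Lenzi (1996): *A hierarchy theorem for the μ-calculus.* ICALP.

[18] D. Niwiński & I. Walukiewicz (1998): *Relating hierarchies of word and tree automata.* STACS.

[19] P. Parys (2013): *Some results on complexity of μ-calculus evaluation in the black-box model.* RAIRO Theor. Inform. Appl. 47.

[20] H. Seidl (1996): *Fast and simple nested fixpoints.* Inf. Process. Lett. 59.

[21] K. Wagner (1979): *On ω-regular sets.* Information and Control 43.

[22] I. Walukiewicz (1996): *Monadic second order logic on tree-like structures.* STACS.

[23] W. Zielonka (1998): *Infinite games on finitely coloured graphs with applications to automata on infinite trees.* Theor. Comput. Sci. 200.
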